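\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\eps}{\varepsilon}
\newcommand{\re}{\operatorname{Re}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\theoremstyle{remark}
\newtheorem{definition}[theorem]{Definition}

\begin{document}
\title{\bf Minimax rates for the midpoint measure of non-convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The midpoint measure of non-convexity $\W(S)$ is the probability that the midpoint of two independent uniform points of $S\subset\mathbb R^d$ falls outside $S$. Cholaquidis, Fraiman, Moreno and Pateiro-L\'opez proved that it can be estimated consistently from a uniform sample when $\partial S$ is Lebesgue null. We study how fast this can be done. Consider the compact subsets of the unit cube, of volume at least $1/4$, whose boundaries have $\eps$-neighbourhoods of volume at most $L\log^{-a}(1/\eps)$, with $L$ large. In every dimension, an error of order $n^{-1/2}$ is attainable on this class if and only if $a>1/3$. For $a<1/3$ the minimax rate is exactly $n^{-2a/(1+a)}$. For $a\ge1/3$ our bounds match up to logarithmic factors. Under a two-sided rolling condition with a small fixed radius, and for $d\ge2$, the minimax rate is $n^{-(d+3)/(2d+2)}$, as for the volume.
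\end{abstract}

\noindent{\it Keywords:} convexity measure, large spectrum, minimax lower bound, set estimation

\section{Introduction}

A closed set is convex when it contains the midpoint of each pair of its points. This suggests measuring the non-convexity of a compact set $S\subset\mathbb R^d$ of positive volume by
\[
\W(S)=1-\PP\big((X_1+X_2)/2\in S\big),
\]
with $X_1,X_2$ independent and uniform on $S$. The index comes from image analysis \cite{RSH}. Its statistical study was started by Cholaquidis, Fraiman, Moreno and Pateiro-L\'opez \cite{CFMP}. Their Theorem 4.3 states that a plug-in estimator, built from a union of balls centred at a uniform sample, is consistent if $\partial S$ has measure zero. To our knowledge, neither a rate nor a lower bound has been published for this problem.

\medskip
\noindent\emph{Functionals of a support.} The closest results concern the volume. Its minimax rate is $n^{-(d+3)/(2d+2)}$, both for convex sets \cite{Gay} and under a rolling condition \cite{APR}. The optimal estimators correct a preliminary set estimator $S_n$ by means of a second sample. The volume is linear in the indicator of $S$, whereas $\W$ involves a cubic form. After its linear and quadratic parts are corrected there remains a term whose obvious bound is the squared volume of $S\triangle S_n$. Even for smooth sets this bound is of order $n^{-4/(d+1)}$, which deteriorates with the dimension.

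\medskip
\noindent\emph{Functionals of a density.} For integral functionals of a density $p$, such as $\int p^2$, estimation at rate $n^{-1/2}$ requires $d/4$ derivatives \cite{BR,BM}. An indicator has less than half a derivative in $L^2$, so one might expect that rate to be out of reach for $\W$ in high dimension. However, $\W$ counts three-term arithmetic progressions. As has been known since Roth \cite{Roth}, such counts are governed by the few large Fourier coefficients, and a sample can detect these even at very high frequencies.

\medskip
\noindent\emph{Contributions of this work.} We quantify the hypothesis of \cite{CFMP} through the volume of the $\eps$-neighbourhood of $\partial S$ (Section \ref{sec:back}). For sets in the unit cube with volume bounded below, a decay of order $\log^{-a}(1/\eps)$ allows uniform estimation at rate $n^{-1/2}$ exactly when $a>1/3$, whatever the dimension. We find the minimax rate up to constants for $a<1/3$, and also for smooth sets (Section \ref{sec:main}). The estimators are described in Section \ref{sec:est}, together with a moment inequality for trigonometric polynomials that removes the last logarithm when $a<1/3$. Section \ref{sec:con} lists what remains open. The proofs are collected in the Appendix.

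\section{Some background}\label{sec:back}

\noindent\textit{Notation.} We write $\mu$ for Lebesgue measure, and also for the Haar probability on a torus $\TT^N=\mathbb R^N/\mathbb Z^N$. The closed $\eps$-neighbourhood of $A$ is $B(A,\eps)$, and $p_S=\I_S/\mu(S)$. We put $e_\xi(x)=e^{2\pi \mathrm i\,\xi\cdot x}$ and $\widehat f(\xi)=\int f\,\overline{e_\xi}$. Unless otherwise stated, the positive constants $c,C$ depend only on $d$ and on the parameters of the class of sets. The minimax risk over a class $\mathcal C$ is
\[
R_n(\mathcal C)=\inf_{W_n}\sup_{S\in\mathcal C}\E\,|W_n(\aleph_n)-\W(S)|,
\]
where $\aleph_n=(X_1,\dots,X_n)$ is an iid uniform sample on $S$ and $W_n$ is any estimator.

\medskip
\noindent\textit{Classes of sets.} The first class imposes a quantitative form of $\mu(\partial S)=0$, with no restriction on shape.

\begin{definition}
For $a,L>0$, the class $\mathcal S_a(L)$ consists of the compact sets $S\subset[0,1]^d$ with $\mu(S)\ge1/4$ and
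\[
\mu\big(B(\partial S,e^{-t})\big)\le Lt^{-a}\qquad\text{for all }t\ge1 .
\]
\end{definition}

\begin{definition}
For $r>0$, the class $\mathcal R(r)$ consists of the non-empty compact sets $S\subset[0,1]^d$ such that each point of $\partial S$ lies on the boundaries of two open balls of radius $r$, one contained in $S$ and one in $S^c$.
\end{definition}

A set $S\in\mathcal R(r)$ has volume at least $c$. Its boundary is a Lipschitz graph in balls of radius $cr$, so $\mu(B(\partial S,\eps))\le C\eps$ for $\eps\le1$. Let $S_n$ be the $r$-convex hull of $\aleph_n$, that is, the complement of the union of the open balls of radius $r$ that miss the sample. Then $S_n\subset S$. Lemmas 3 and 4 of \cite{APR} (numbered as in the arXiv version) give
\[
\PP(x\notin S_n)\le C\exp\big(-cn\operatorname{dist}(x,\partial S)^{(d+1)/2}\big),\qquad x\in S,
\]
with constants depending only on $d$ and $r$. Integration yields, as in Theorem 3 there,
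\begin{equation}\label{hull}
\sup_{S\in\mathcal R(r)}\E\,\mu(S\setminus S_n)\le Cn^{-2/(d+1)}.
\end{equation}

\noindent\textit{A trilinear form.} Let $T(f,g,h)=\iint f(x)g(y)h((x+y)/2)\,dx\,dy$ and $T(f)=T(f,f,f)$. Then
\begin{equation}\label{WT}
1-\W(S)=T(\I_S)/\mu(S)^2=\mu(S)\,T(p_S).
\end{equation}
For the upper bounds we always dilate the sets and the data by $1/2$, and regard $[0,1/2]^d$ as a subset of $\TT^d$. This leaves $\W$ unchanged and affects only constants. If $g$ is bounded and supported in $[0,1/2]^d$, then $T(g)=\int_{[0,1]^d}(g*g)(z)g(z/2)\,dz$. Parseval's identity and H\"older's inequality give
\begin{equation}\label{fourier}
T(g)=2^d\sum_{\xi\in\mathbb Z^d}\widehat g(\xi)^2\,\widehat g(-2\xi),\qquad |T(g)|\le2^d\sum_{\xi\in\mathbb Z^d}|\widehat g(\xi)|^3 .
\end{equation}
A Fourier formula of this kind is used in \cite{RSH} to compute the index of a known set.

\section{Minimax rates}\label{sec:main}

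Define
\[
\rho_n(a)=\begin{cases}
n^{-2a/(1+a)},&0<a<1/3,\\
n^{-1/2}(\log n)^{3/2},&a=1/3,\\
n^{-1/2},&a>1/3.
\end{cases}
\]

\begin{theorem}\label{rough}
Let $d\ge1$ and $a>0$. There is $L_0=L_0(d,a)$ such that, for every $L\ge L_0$ and all large $n$, we have $R_n(\mathcal S_a(L))\le C\rho_n(a)$ and
\[
R_n(\mathcal S_a(L))\ge c\begin{cases}
n^{-2a/(1+a)},&0<a<1/3,\\
n^{-1/2}\log n,&a=1/3,\\
n^{-1/2}(\log n)^{-a/2},&a>1/3.
\end{cases}
\]
In particular, $R_n(\mathcal S_a(L))=O(n^{-1/2})$ if and only if $a>1/3$.
\end{theorem}

\begin{theorem}\label{smooth}
Let $d\ge2$ and $0<r\le1/20$. For all large $n$,
\[
c\,n^{-(d+3)/(2d+2)}\le R_n(\mathcal R(r))\le C\,n^{-(d+3)/(2d+2)}.
\]
\end{theorem}

\begin{remark}\label{remset}
The sets in the lower bounds of Theorem \ref{rough} are finite unions of boxes. The same construction shows that every set estimator $\widetilde S$ has $\sup_{S\in\mathcal S_a(L)}\E\,\mu(S\triangle\widetilde S)\ge c(\log n)^{-a}$ when $L\ge L_0$. Thus $\W(S)$ can be estimated at a polynomial rate on classes where $S$ itself can be estimated at best at a logarithmic one.
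\end{remark}

\subsection{Why is $1/3$ the critical value?}

The following explanation is informal. A set in $\mathcal S_a(L)$ may oscillate at frequencies up to $e^t$ inside a region of volume $\alpha=t^{-a}$. That region receives about $n\alpha$ points, and identifying one unknown frequency takes about $t$ of them. So about $k=n\alpha/t$ frequencies, each of relative amplitude $k^{-1/2}$, can stay hidden. If each is accompanied by its double, then by \eqref{fourier} they change $\W$ by
\[
\alpha^2\cdot k\cdot k^{-3/2}=n^{-1/2}\,t^{(1-3a)/2}.
\]
For $a<1/3$ this grows with $t$ until $k=1$, which happens at $t=n^{1/(1+a)}$. For $a=1/3$ all dyadic values of $t$ contribute equally, and the contributions add up.

\section{The estimators and auxiliary results}\label{sec:est}

Since $R_n$ is non-increasing, we may assume that two independent samples of size $n$ are available. Write $V=\mu(S)$, and let $v>0$ be a lower bound for $V$ over the class.

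\subsection{Reduction to a cubic remainder}

For either class there is a constant $h>0$ with $\mu(B(\partial S,\sqrt d\,h))<v$. Hence some cube of the grid of side $h$ lies in $S$, and $1/V=h^{-d}\max_Q\PP(X_1\in Q)$, the maximum being over a fixed finite set of grid cubes. Replace these probabilities by their frequencies in the second sample and project the result on $[1,1/v]$. This defines $1/V_n$. By Hoeffding's inequality,
\begin{equation}\label{vol}
\PP\big(|V_n-V|>y/\sqrt n\big)\le Ce^{-cy^2},\qquad y>0 .
\end{equation}

Now let $f=f_0+g$, where $f_0$ is computed from the first sample and $|f_0|\le C$. Trilinearity gives
\begin{equation}\label{expand}
T(f)=T(f_0)+\int K_1g+\iint K_2(x,y)g(x)g(y)\,dx\,dy+T(g),
\end{equation}
with the known bounded kernels
\begin{align*}
K_1(x)&=2\int f_0(y)f_0\big(\tfrac{x+y}2\big)\,dy+2^d(f_0*f_0)(2x),\\
K_2(x,y)&=f_0\big(\tfrac{x+y}2\big)+2^{d+1}f_0(2y-x).
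\end{align*}
As usual for smooth functionals \cite{BR,BM}, the two middle terms are estimated by $U$-statistics of the second sample. We shall use that a $U$-statistic of degree one or two with kernel $K$ has variance at most $2\E K^2/n$. The difficulty lies in $T(g)$. For smooth sets we estimate it by hard thresholding of Fourier coefficients. For rough sets we choose $f_0$ so that it can be neglected.

\begin{proposition}\label{pilot}
If $\mathcal S_a(L)$ is non-empty, there is an estimator $\widetilde S$ with values in this class such that, uniformly in $S\in\mathcal S_a(L)$ and for all large $n$,
\[
\E\sum_{\xi\in\mathbb Z^d}\big|\widehat{p_S}(\xi)-\widehat{p_{\widetilde S}}(\xi)\big|^3\le C\rho_n(a).
\]
\end{proposition}

The estimator is of minimum distance type, in the spirit of \cite{Yat}, with two families of test functions. The first comes from sampling large Fourier coefficients at random. This is Maurey's method, as used by Croot, {\L}aba and Sisask \cite{CLS}. By itself it loses a power of $\log n$ when $a<1/3$. The second family charges a set of frequencies only for the number of parameters left free by its short additive relations. That way of counting is borrowed from Green \cite{Green}; see also the universal ambient groups of \cite[Chapter 5]{TV}. To exploit it we need two inequalities.

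\subsection{Two inequalities on the torus}

Let $\mathsf I(\cdot\,;\cdot)$ denote mutual information.

\begin{proposition}\label{entropy}
Let $Y_1,Y_2,Y_3$ be random points of $\TT^N$ such that $Y_1+Y_2+Y_3=0$ and $(Y_1,Y_2)$ has a bounded density. Put $\mathcal I=\mathsf I(Y_1;Y_2)+\mathsf I(Y_1;Y_3)+\mathsf I(Y_2;Y_3)$. For every linearly independent set $\Lambda\subset\mathbb Z^N$,
\[
\sum_{\xi\in\Lambda}|\E\,e_\xi(Y_1)|^2\le C\,\mathcal I,
\]
where $C$ is an absolute constant.
\end{proposition}

\begin{proposition}\label{rudin}
Let $\Gamma\subset\mathbb Z^N$ have $m$ elements and be the union of $D$ linearly independent sets. Let $\phi=\sum_{\xi\in\Gamma}\omega_\xi e_\xi$ with $|\omega_\xi|=1$. For every $q>4$,
\[
\|\phi\|_{L^q(\TT^N)}\le C_q\sqrt{Dm}\,\big(m/D^2\big)^{1/q},
\]
where $C_q$ depends only on $q$.
\end{proposition}

\begin{remark}
Chang's lemma \cite{Chang}, in the entropic form of Impagliazzo, Moore and Russell \cite{IMR}, bounds sums like that of Proposition \ref{entropy} by the divergence of $Y_1$ from the uniform law. We follow their use of the chain rule. The gain is that $\mathcal I$ can stay bounded when $Y_1$ is highly concentrated. Similarly, Rudin's inequality \cite{Rudin} gives $\|\phi\|_q\le C_q\sqrt{Dm}$. Proposition \ref{rudin} improves on this when $D^2>m$, and it has the right order for the Dirichlet kernel, where $D=m$. Both gains come from the connectedness of the circle. Related uses of the absence of suitable subgroups appear in \cite{Fou,GMT}.
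\end{remark}

\section{Concluding remarks}\label{sec:con}

We have obtained the minimax rate for $\W$ up to constants on $\mathcal R(r)$, and on $\mathcal S_a(L)$ for $a<1/3$. For $a\ge1/3$ the power of $n$ is determined but the power of the logarithm is not. The gap is a factor $(\log n)^{1/2}$ at $a=1/3$, and $(\log n)^{a/2}$ above it.

The estimators use the parameters of the class and the uniformity of the sampling law. The estimator of Proposition \ref{pilot} searches over exponentially many frequencies, and we do not know whether its rate can be attained in polynomial time.

\section*{Appendix A}

Both lower bounds are proved in a more informative model. Suppose that all the sets considered have volume at least $v$, and that we observe $n'=\lceil2n/v\rceil$ iid uniform points of $[0,1]^d$, each with a label saying whether it lies in $S$. With probability at least $1-e^{-cn}$ there are at least $n$ points in $S$, and on that event the first $n$ of them form a uniform sample on $S$. So $R_n$ is at least the minimax risk in this \emph{labelled model} minus $e^{-cn}$.

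\begin{proof}[Proof of the lower bounds in Theorem \ref{rough}]
We take $n'=8n$ and $S=A\times[0,1]^{d-1}$ with $A\subset[0,1]$. Then $\W(S)=\W(A)$, and only the first coordinates and the labels carry information.

\medskip\noindent\emph{Step 1: from functions to sets.}
For $j\ge0$ put
\[
\alpha_j=8^{-j}/3,\qquad I_j=[2\alpha_j,3\alpha_j],\qquad t_j=\alpha_j^{-1/a}.
\]
If $i<j$, the midpoint of a point of $I_i$ and a point of $I_j$ lies in $(\alpha_i,2\alpha_i)$, hence in none of these intervals.

Let $J\subset\{1,2,\dots\}$ be finite, with $t_j\ge\log n$ for $j\in J$. For $j\in J$ let $u_j$ be a real trigonometric polynomial of period one and degree at most $e^{Ct_j}$, with $|u_j|\le1$. Define $F=1$ on $I_0$,
\[
F(2\alpha_j+\alpha_jx)=(1+u_j(x))/2,\qquad j\in J,\ x\in[0,1],
\]
and $F=0$ elsewhere. Put $w(F)=1-T(F)/(\int F)^2$. The position of the intervals gives
\begin{equation}\label{TF}
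T(F)=\frac19+\frac18\sum_{j\in J}\alpha_j^2\,T\big((1+u_j)\I_{[0,1]}\big).
\end{equation}

Divide $[0,1]$ into $n^4$ equal cells. Let $\Theta$ be a step function whose values on the cells are iid uniform on $(0,1)$, and let $A$ be the closure of $\{F>\Theta\}$. This random set has three properties.

(i) $S\in\mathcal S_a(L_0)$ for a suitable $L_0(d,a)$. First, $A\supset I_0$, so $\mu(S)\ge1/3$. A non-constant trigonometric polynomial takes each value at most twice its degree many times in a period. Since $n^4\le e^{4t_j}$, the set $\partial A\cap I_j$ has at most $e^{C_1t_j}$ points for some constant $C_1$. Fix $t\ge1$. The intervals with $C_1t_j\le t/2$ contain at most $Ce^{t/2}$ boundary points in all. The other intervals lie in $[0,Ct^{-a}]$. Hence
\[
\mu(B(\partial S,e^{-t}))\le C(e^{-t/2}+t^{-a})\le L_0t^{-a}.
\]

(ii) $\E|\W(A)-w(F)|\le Cn^{-2}$. Indeed, $\E\mu(A)=\int F$. Also $\E T(\I_A)=T(F)+O(n^{-4})$, because two of $x,y,(x+y)/2$ share a cell only for a set of pairs of measure $O(n^{-4})$. Changing $\Theta$ on one cell changes $\mu(A)$ and $T(\I_A)$ by $O(n^{-4})$. By the Efron--Stein inequality both have variance $O(n^{-4})$.

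(iii) Let $\PP_F$ be the law of $8n$ iid uniform points of $[0,1]$ with conditionally independent labels, a point $x$ being labelled $1$ with probability $F(x)$. The law of the labelled data, averaged over $\Theta$, is within $Cn^{-2}$ of $\PP_F$ in total variation. This is because the two laws agree when no two points share a cell.

\medskip\noindent\emph{Step 2: two priors.}
We use the standard comparison of two mixtures \cite[Chapter 2]{Tsy}. Suppose that there are two priors on $(u_j)_{j\in J}$ under which $w(F)$ takes the constant values $w_+$ and $w_-$. Let $\PP_\pm$ be the corresponding mixtures of the laws $\PP_F$, and let $\PP_0$ correspond to $u_j=0$ for all $j\in J$. If both $\chi^2(\PP_\pm,\PP_0)\le1/4$, the total variation distance between $\PP_+$ and $\PP_-$ is at most $1/2$. Every estimator $W$ then has $\E_+|W-w_+|+\E_-|W-w_-|\ge|w_+-w_-|/2$. By (i)--(iii),
\begin{equation}\label{lecam}
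R_n(\mathcal S_a(L))\ge|w_+-w_-|/4-Cn^{-2}.
\end{equation}
The likelihood ratio of one observation falling in $I_j$, $j\in J$, is $1+u_j$ or $1-u_j$ according to its label, and it is $1$ elsewhere. So, if $(u_j')$ is an independent copy of $(u_j)$,
\begin{equation}\label{chi}
1+\chi^2(\PP_\pm,\PP_0)=\E\Big(1+\sum_{j\in J}\alpha_j\int_0^1u_ju_j'\Big)^{8n}
\le\E\exp\Big(8n\sum_{j\in J}\alpha_j\int_0^1u_ju_j'\Big).
\end{equation}

\medskip\noindent\emph{Step 3: the case $a>1/3$.}
Let $J=\{j\}$, where $j$ is the least positive index with $t_j\ge\log n$. Then $\alpha_j$ is of order $(\log n)^{-a}$. Take $u_j$ equal to the constant $\pm c_1(n\alpha_j)^{-1/2}$. For small $c_1$, \eqref{chi} gives $\chi^2\le1/4$. When $F=y$ on $I_j$,
\[
w(F)=1-\frac{1/9+\alpha_j^2y^3}{(1/3+\alpha_jy)^2},
\]
whose derivative in $y$ is $6\alpha_j+O(\alpha_j^2)$. Thus $|w_+-w_-|\ge c\sqrt{\alpha_j/n}$, and \eqref{lecam} gives the claim.

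For Remark \ref{remset}, take any $a$, the same $J$, and $u_j=0$. Given the data, each unvisited cell contained in $I_j$ belongs to $A$ with probability $1/2$. These cells have total length at least $\alpha_j/2$, so every set estimator has expected error at least $\alpha_j/4$ in the labelled model.

\medskip\noindent\emph{Step 4: a bounded polynomial with a large cubic term.}
For $k\ge1$ define on $\TT^k$ the following imaginary part of a Riesz product:
\[
U(\theta)=\frac12\operatorname{Im}\prod_{i=1}^k\Big(1+\mathrm i\,\frac{\cos2\pi\theta_i+\cos4\pi\theta_i}{2\sqrt k}\Big).
\]
Then $|U|\le\frac12(1+1/k)^{k/2}<1$, and the spectrum of $U$ lies in $\{-2,\dots,2\}^k$. Suppose that a vector $\nu$ in this set has $s$ non-zero coordinates. Then $\widehat U(\nu)=0$ for even $s$, and $\widehat U(\nu)=\frac12(-1)^{(s-1)/2}(4\sqrt k)^{-s}$ for odd $s$. Therefore, for each $i$,
\begin{equation}\label{infl}
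\sum_{\nu:\,\nu_i\ne0}\widehat U(\nu)^2\le\frac1{16k}\Big(1+\frac1{4k}\Big)^{k-1}\le\frac1k ,
\end{equation}
and
\begin{equation}\label{cubic}
\lambda_k:=\sum_\nu\widehat U(\nu)^2\,\widehat U(-2\nu)=\frac18\operatorname{Im}\Big(1+\frac{\mathrm i}{32k^{3/2}}\Big)^k\ge\frac c{\sqrt k}.
\end{equation}
The last inequality holds because the power has modulus at least one and argument in $[1/(64\sqrt k),1/32]$.

Let $\zeta$ be uniform on $\{1,\dots,M\}^k$, and set
\[
\xi_i=2(7^{i-1}+7^k\zeta_i),\qquad u_\zeta(x)=U(\xi_1x,\dots,\xi_kx).
\]
We use the following elementary fact: if the integers $b_i$ satisfy $|b_i|\le6$ and $7^k$ divides $\sum_ib_i7^{i-1}$, then all the $b_i$ vanish. It shows that the frequencies $\nu\cdot\xi$, $\nu\in\{-2,\dots,2\}^k$, are distinct, and that $\nu'\cdot\xi=-2\nu\cdot\xi$ only if $\nu'=-2\nu$. These frequencies are even. For even integers $l_1,l_2,l_3$, the integral of $e_{l_1}(x)e_{l_2}(y)e_{l_3}((x+y)/2)$ over $[0,1]^2$ is $1$ if $l_1=l_2=-l_3/2$, and $0$ otherwise. Hence, for every $\zeta$,
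\begin{equation}\label{Tu}
\int_0^1u_\zeta=0,\qquad T\big((1\pm u_\zeta)\I_{[0,1]}\big)=1\pm\lambda_k .
\end{equation}

Let $\zeta'$ be an independent copy of $\zeta$. The same fact gives
\[
\int_0^1u_\zeta u_{\zeta'}=\sum_{\nu:\ \nu\cdot(\zeta-\zeta')=0}\widehat U(\nu)^2 .
\]
Call $i$ \emph{bad} if $\nu\cdot(\zeta-\zeta')=0$ for some $\nu\in\{-2,\dots,2\}^k$ whose last non-zero coordinate is the $i$-th. By \eqref{infl} and $\widehat U(0)=0$, the sum above is at most $1/k$ times the number of bad indices. Whether $i$ is bad depends only on $\zeta'$ and $\zeta_1,\dots,\zeta_i$. Given $\zeta'$ and $\zeta_1,\dots,\zeta_{i-1}$, it has probability at most $5^k/M$. Successive conditioning gives, for $y>0$,
\begin{equation}\label{mgf}
\E\exp\Big(y\int_0^1u_\zeta u_{\zeta'}\Big)\le\big(1+e^{y/k}\,5^k/M\big)^k .
\end{equation}

\medskip\noindent\emph{Step 5: the case $a\le1/3$.}
Let
\[
J=\{j\ge1:\ n^{1/(2+a)}\le t_j\le n^{1/(1+a)}\},\qquad k_j=\lceil n\alpha_j/t_j\rceil,\qquad M_j=\lceil e^{13t_j}\rceil .
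\]
For $j\in J$ we have $1\le n\alpha_j/t_j\le t_j$, so $k_j\le2n\alpha_j/t_j\le2t_j$. Under the prior $\pm$, let the $u_j$ be independent, with $u_j=\pm u_\zeta$ built from $k_j$ and $M_j$. The degree of $u_j$ is at most $8k_j7^{k_j}M_j\le e^{Ct_j}$, as Step 1 requires. Since $8n\alpha_j/k_j\le8t_j$ and $5^{k_j}\le e^{4t_j}$, \eqref{chi} and \eqref{mgf} give
\[
1+\chi^2(\PP_\pm,\PP_0)\le\exp\Big(\sum_{j\in J}2t_je^{-t_j}\Big)\longrightarrow1 .
\]
By \eqref{TF} and \eqref{Tu}, $w(F)$ is constant under each prior, and $\int F\le1$ is the same under both. By \eqref{cubic},
\[
|w_+-w_-|\ge c\sum_{j\in J}\alpha_j^2k_j^{-1/2}\ge c\,n^{-1/2}\sum_{j\in J}t_j^{(1-3a)/2}.
\]
If $a=1/3$, the sum is $\#J\ge c\log n$. If $a<1/3$, the largest $t_j$ is at least $cn^{1/(1+a)}$, and its term alone gives $cn^{-2a/(1+a)}$. Now apply \eqref{lecam}.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{rough}]
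Compute $\widetilde S$ of Proposition \ref{pilot} from the first sample, and use \eqref{expand} with $f=p_S$ and $f_0=p_{\widetilde S}$. Substitute $g=p_S-f_0$ in the two middle terms. This writes $T(p_S)-T(g)$ as $\iint K(x,y)p_S(x)p_S(y)\,dx\,dy$ for a known kernel with $|K|\le C$. The corresponding $U$-statistic $T_n$ of the second sample has conditional variance at most $C/n$. By \eqref{fourier} and Proposition \ref{pilot},
\[
\E|T_n-T(p_S)|\le Cn^{-1/2}+\E|T(g)|\le C\rho_n(a).
\]
By \eqref{WT} and \eqref{vol}, the estimator $1-V_nT_n$ has risk at most $C\rho_n(a)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{smooth}]
\emph{Upper bound.} Let $S_n$ be the $r$-convex hull of the first sample, and condition on that sample. Use \eqref{expand} with $f=\I_S$ and $f_0=\I_{S_n}$. Then $g=\I_{S\setminus S_n}$; put $\eps=\int g$. With $X,X'$ independent and uniform on $S$, the quantities $\int g$, $\int K_1g$ and $\iint K_2gg$ equal
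\[
V\,\PP(X\notin S_n),\qquad V\,\E\big[K_1(X)\I_{\{X\notin S_n\}}\big],\qquad V^2\,\E\big[K_2(X,X')\I_{\{X,X'\notin S_n\}}\big].
\]
Each expectation is $O(\eps)$, and its $U$-statistic has variance $O(\eps/n)$. Replacing $V$ by $V_n$ and using \eqref{vol}, we estimate all three quantities with mean error at most $C\sqrt{\eps/n}$. In particular, this holds for $V=\mu(S_n)+\int g$.

For the cubic term, let $P_n$ be the empirical measure of the second sample and put
\[
z(\xi)=V_n\,P_n\overline{e_\xi}\;\I_{\{|\xi|_\infty\le n\}}-\widehat{\I_{S_n}}(\xi).
\]
A translation by $1/(2|\xi|_\infty)$ along a suitable axis changes the sign of $e_\xi$. Together with the bound on the neighbourhoods of $\partial S$, this gives $|\widehat{\I_S}(\xi)|\le C/|\xi|_\infty$. Let $\tau=C_2\sqrt{\log n/n}$ with $C_2$ large. By Hoeffding's inequality, a union bound and \eqref{vol}, the event $\sup_\xi|z(\xi)-\widehat g(\xi)|\le\tau$ has probability at least $1-C/n$.

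The sequence $\tilde z=z\,\I_{\{|z|>2\tau\}}$ has finite support. On the event above, $|\tilde z|\le2|\widehat g|$ and $|\tilde z-\widehat g|\le3\tau$. Replacing one factor at a time in \eqref{fourier} and using the Cauchy--Schwarz inequality,
\[
\Big|2^d\re\sum_\xi\tilde z(\xi)^2\tilde z(-2\xi)-T(g)\Big|\le C\tau\sum_\xi|\widehat g(\xi)|^2=C\tau\eps .
\]
Insert these estimates in $\W(S)=1-T(\I_S)/V^2$, projecting the estimate of $V$ on $[v,1]$ and the result on $[0,1]$. The risk is at most
\[
C\big(\sqrt{\E\eps/n}+\tau\,\E\eps+1/n\big),
\]
which is at most $Cn^{-(d+3)/(2d+2)}$ by \eqref{hull}.

\medskip\noindent\emph{Lower bound.} We perturb a ball, as is done for the volume in \cite{APR}, and add a second component so that $\W$ depends on the volume. Let $h=n^{-1/(d+1)}$. Choose $k\ge ch^{1-d}$ unit vectors $\theta_i$ at mutual distances at least $2h$. Fix a smooth $\vartheta\ge0$ with $\vartheta(0)=1$ and $\vartheta=0$ on $[1,\infty)$. For $b\in\{0,1\}^k$, let $A_b$ be the body with centre $(\frac18,\frac12,\dots,\frac12)$ and radial function
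\[
\theta\longmapsto\frac1{10}+c_2h^2\sum_{i=1}^kb_i\,\vartheta\big(\|\theta-\theta_i\|^2/h^2\big).
\]
For small $c_2$, its principal curvatures lie in $[5,20]$. So $A_b$ is convex, and by Blaschke's rolling theorem a ball of radius $1/20$ rolls freely inside it. The $k$ possible bumps are disjoint and have a common volume $\beta$ of order $h^{d+1}=1/n$.

Let $A'$ be the ball of radius $1/20$ centred at $(\frac78,\frac12,\dots,\frac12)$. Then $S_b=A_b\cup A'\in\mathcal R(r)$, and the midpoint of two points in different components is outside $S_b$. Hence $\W(S_b)=2xy/(x+y)^2$, with $x=\mu(A_b)$ and $y=\mu(A')$. Since $4y\le x\le1$, the derivative of this expression in $x$ is at most $-c$.

Draw $b$ uniformly and work in the labelled model. Let $k_0$ be the number of bumps that contain no observed point, so that $\E k_0=k(1-\beta)^{n'}\ge ck$. Given the data, $x$ is a known number plus $\beta$ times a Binomial$(k_0,1/2)$ variable. Every estimator therefore has conditional risk at least $c\beta\sqrt{k_0}\ge c\beta k_0/\sqrt k$. Its Bayes risk is at least $c\beta\sqrt k\ge cn^{-(d+3)/(2d+2)}$.
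\end{proof}

\begin{proof}[Proof of Proposition \ref{pilot}]
\emph{Step 1: a minimum distance estimator.}
Let $\Phi$ be a countable indexed family of real continuous functions on $\TT^d$, with weights $H(\phi)\ge1$ such that $\sum_\Phi e^{-H(\phi)}\le C$. We construct $\widetilde S$ in the class, and a random variable $Z\ge1$ with $\E Z\le C$, such that $g=p_S-p_{\widetilde S}$ satisfies
\begin{equation}\label{md}
\Big|\int g\phi\Big|\le Z\,\|\phi\|_2\sqrt{H(\phi)/n}\qquad\text{for all }\phi\in\Phi .
\end{equation}
Discard the zero function and normalise so that $\|\phi\|_2^2=H(\phi)/n$. Let $\phi^\circ$ be $\phi$ truncated to $[-1,1]$, and let $P_n$ be the empirical measure. For $A$ in the class put
\[
\Delta(A)=\sup_{\phi\in\Phi}\frac n{H(\phi)}\Big|P_n\phi^\circ-\int p_A\phi^\circ\Big| .
\]
This is $n$-Lipschitz in $p_A\in L^1$. Fix a sequence of sets in the class whose densities are $L^1$-dense among the $p_A$. Let $\widetilde S$ be the first of them with $\Delta\le\inf\Delta+1$.

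The variables $Y_i=\phi^\circ(X_i)-\E\phi^\circ(X_i)$ satisfy $|Y_i|\le2$ and $\E Y_i^2\le H(\phi)/(nv)$. Since $e^y\le1+y+2y^2$ for $|y|\le2$, we get $\E\exp(\pm\sum_iY_i)\le e^{2H(\phi)/v}$. Hence, for $y\ge0$,
\[
\PP\big(\Delta(S)>2/v+1+y\big)\le2\sum_\Phi e^{-(1+y)H(\phi)}\le Ce^{-y}.
\]
Finally, $|\phi-\phi^\circ|\le\phi^2$ and $|g|\le1/v$. So \eqref{md} holds with $Z=2\Delta(S)+1+1/v$.

We now specify $\Phi$; it depends neither on $S$ nor on the data. It contains, with weight one, the real and imaginary parts of $e_\xi$ for $|\xi|_\infty\le2$. Since $|\widehat g|\le2$, these frequencies contribute at most $CZn^{-1/2}$ to $\sum|\widehat g|^3$.

\medskip\noindent\emph{Step 2: frequency shells.}
The remaining frequencies are partitioned into the sets
\[
\Omega_t=\{\xi\in\mathbb Z^d:\ e^t<|\xi|_\infty\le e^{2t}\},\qquad t=1,2,4,\dots,
\]
and $\#\Omega_t\le e^{Ct}$. Let $\kappa_t$ be the uniform density on $[-e^{-t},e^{-t}]^d$, and let $\Pi_tf=f-f*\kappa_t$. The operator $\Pi_t$ is self-adjoint on $L^2(\TT^d)$, with norm at most $2$. On $\Omega_t$ we have $|\widehat{\kappa_t}|\le1/2$.

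Fix $t$ and write
\[
\alpha=t^{-a},\qquad\sigma=\frac t{n\alpha},\qquad\ell=\log(e/\alpha).
\]
The function $\Pi_tg$ vanishes at distance more than $\sqrt d\,e^{-t}$ from $\partial S\cup\partial\widetilde S$. So, for a suitable constant $c_3$, the function $G=c_3\Pi_tg$ has $\|G\|_\infty\le1$ and $\|G\|_1\le\alpha$. It suffices to bound the sum over $t$ of
\[
\Sigma_t=\sum_{\xi\in\Omega_t}|\widehat G(\xi)|^3 .
\]
For $0<\eta<1$ let $\Gamma_\eta=\{\xi\in\Omega_t:|\widehat G(\xi)|>\eta\alpha\}$ and $m(\eta)=\#\Gamma_\eta$. We have $|\widehat G|\le\alpha$ and $\sum|\widehat G|^2\le\alpha$. Therefore
\begin{equation}\label{triv}
m(\eta)\le\eta^{-2}\alpha^{-1},\qquad\Sigma_t=3\alpha^3\int_0^1\eta^2m(\eta)\,d\eta,\qquad\Sigma_t\le\alpha^2 .
\end{equation}
Splitting the integral at $\eta_0+\theta$ gives, for $\eta_0\ge0$ and $\theta>0$,
\begin{equation}\label{layer}
m(\eta)\le C\theta^2\eta^{-4}\alpha^{-1}\ \text{ for all }\eta>\eta_0\quad\Longrightarrow\quad\Sigma_t\le C\alpha^2(\eta_0+\theta).
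\end{equation}
For each $\xi\in\Gamma_\eta$ choose $\omega_\xi\in\{\pm1,\pm\mathrm i\}$ with $\int G\,\re(\omega_\xi e_\xi)\ge\eta\alpha/2$.

To \emph{test} a function $\psi$ with weight $H$ will mean to put $\Pi_t\psi$ in $\Phi$ with that weight. By \eqref{md}, a tested function satisfies
\begin{equation}\label{test}
\Big|\int G\psi\Big|\le CZ\|\psi\|_2\sqrt{H/n}.
\end{equation}

\medskip\noindent\emph{Step 3: sampling the large spectrum.}
For each $k\ge1$, with $b=2\sqrt{\ell/k}$, we test all the functions
\[
\psi=\operatorname{sign}(\phi_k)\,(|\phi_k|-b)_+,\qquad\phi_k=\frac1k\sum_{i=1}^k\re(\omega_ie_{\xi_i}),\quad\xi_i\in\Omega_t,\ \omega_i\in\{\pm1,\pm\mathrm i\}.
\]
There are at most $e^{Ckt}$ of them. We give them weight $(C+1)kt$, which keeps $\sum e^{-H}$ bounded after summing over $k$ and $t$.

Suppose that $m=m(\eta)\ge1$, and let $\phi=m^{-1}\sum_{\xi\in\Gamma_\eta}\re(\omega_\xi e_\xi)$. Then $\int G\phi\ge\eta\alpha/2$ and $\|\phi\|_2\le m^{-1/2}$. Take $k=\lceil256\ell/\eta^2\rceil$, so that $b\le\eta/8$. Form $\phi_k$ from $k$ independent uniform draws among the $m$ terms of $\phi$, and put $\varrho=(|\phi_k-\phi|-b)_+$. By Hoeffding's inequality at each point, the mean of $\|\varrho\|_2^2$ over these draws is at most
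\[
\int_0^\infty4y\,e^{-k(b+y)^2/2}\,dy\le\frac4k\,e^{-2\ell}\le b^2\alpha .
\]
Fix a draw with $\|\varrho\|_2\le b\sqrt\alpha$. The associated $\psi$ satisfies $|\psi-\phi|\le2b+\varrho$ and $|\psi|\le|\phi|+\varrho$. Using $\|G\|_2\le\sqrt\alpha$ and \eqref{triv},
\[
\int G\psi\ge\frac{\eta\alpha}2-3b\alpha\ge\frac{\eta\alpha}8,\qquad\|\psi\|_2\le m^{-1/2}+\eta\sqrt\alpha\le2m^{-1/2}.
\]
Now \eqref{test} gives $m(\eta)\le CZ^2\sigma\ell\,\eta^{-4}\alpha^{-1}$. By \eqref{layer},
\begin{equation}\label{first}
\Sigma_t\le CZ\alpha^2\sqrt{\sigma\ell}\le CZ\,n^{-1/2}\,t^{(1-3a)/2}\sqrt{\log(et)} .
\end{equation}
For $a>1/3$, sum \eqref{first} over all dyadic $t$. For $a=1/3$, use \eqref{first} when $t\le n$ and $\Sigma_t\le t^{-2/3}$ when $t>n$. Taking expectations proves the proposition in these two cases.

\medskip\noindent\emph{Step 4: frequencies with few free parameters.}
From now on $a<1/3$. Fix an even integer $q>4$ such that $\gamma=1/2-2/q$ satisfies $(1+a)\gamma>2a$.

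For $\Gamma\subset\Omega_t$, let $E_\Gamma$ be the quotient of $\mathbb Q^\Gamma$ by the span of the vectors $\nu\in\mathbb Z^\Gamma$ with $\sum|\nu_\xi|\le q$ and $\sum\nu_\xi\xi=0$. Let $\xi^*\in E_\Gamma$ be the class of the coordinate vector indexed by $\xi$. The assignment $\xi^*\mapsto\xi$ extends to a linear map $E_\Gamma\to\mathbb Q^d$. So the $\xi^*$ are distinct and non-zero, and an integer relation with $\sum|\nu_\xi|\le q$ holds among the $\xi$ if and only if it holds among the $\xi^*$.

For each $s\ge1$ we test all the functions $\re\sum_{\xi\in\Lambda}\omega'_\xi e_\xi$, with $\omega'_\xi\in\{\pm1,\pm\mathrm i\}$, for which there is a set $\Gamma$ such that
\[
\Lambda\subset\Gamma\subset\Omega_t,\qquad\#\Gamma\le\sqrt t,\qquad\dim\operatorname{span}\{\xi^*\in E_\Gamma:\xi\in\Lambda\}=s .
\]
To count them, fix $m=\#\Gamma$ and number the elements of $\Gamma$. The space of relations is spanned by $m$ vectors, each having at most $(2m+1)^q$ possible values. There are at most $3^m$ choices for the indices of $\Lambda$ and of $s$ of its elements whose classes form a basis of the span. There are at most $4^m$ choices of coefficients. These data express every element of $\Lambda$ as a specified rational combination of the $s$ basis frequencies. So the number of functions is at most
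\[
\sqrt t\,(2\sqrt t+1)^{q\sqrt t}\,12^{\sqrt t}\,(\#\Omega_t)^s\le e^{Cst},
\]
and we give them weight $(C+1)st$. This completes the definition of $\Phi$.

Let $\eta>t^{-1/12}$, $\Gamma=\Gamma_\eta$, $m=m(\eta)\ge1$ and $M=\eta^{-2}\alpha^{-1}$. By \eqref{triv}, $m\le M\le t^{1/6+a}\le\sqrt t$. If the classes of a non-empty $\Lambda\subset\Gamma$ span a space of dimension $s$, then \eqref{test} gives
\[
\#\Lambda\cdot\eta\alpha/2\le CZ\sqrt{\#\Lambda}\,\sqrt{st/n}.
\]
That is, $\#\Lambda\le D_0s$ with $D_0=CZ^2\sigma M$. Singletons show that $D_0\ge1$, so $D=\lceil D_0\rceil\le2D_0$.

The Rado--Horn theorem \cite{Horn,Rado} states that a finite set of vectors is the union of $D$ linearly independent sets if and only if each of its subsets has at most $D$ times as many elements as the dimension of its span. It therefore applies to $\{\xi^*:\xi\in\Gamma\}$. These vectors generate a free abelian group, which we identify with some $\mathbb Z^N$. Put $\phi=\sum_\Gamma\omega_\xi e_\xi$ on $\TT^d$ and $\phi^*=\sum_\Gamma\omega_\xi e_{\xi^*}$ on $\TT^N$. Expanding the even power shows that $\|\phi\|_q=\|\phi^*\|_q$, since only relations with $\sum|\nu_\xi|\le q$ occur. By H\"older's inequality and Proposition \ref{rudin},
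\[
\frac{m\eta\alpha}2\le\Big|\int G\phi\Big|\le\alpha^{1-1/q}\|\phi^*\|_q\le C\alpha^{1-1/q}\,m^{1/2+1/q}D^{\gamma}.
\]
We use $m^{1/q}\le M^{1/q}$, $D\le CZ^2\sigma M$, $\alpha M\ge1$ and $Z\ge1$ to obtain
\[
\sqrt m\le C\eta^{-1}(\alpha M)^{-1/q}(Z^2\sigma)^\gamma\sqrt M\le CZ\sigma^\gamma\eta^{-2}\alpha^{-1/2}.
\]
By \eqref{layer},
\begin{equation}\label{second}
\Sigma_t\le C\alpha^2\big(Z\sigma^\gamma+t^{-1/12}\big).
\end{equation}

\medskip\noindent\emph{Step 5: summation for $a<1/3$.}
Let $t_*=n^{1/(1+a)}$. Then $\rho:=\rho_n(a)=t_*^{-2a}$ and $\sigma=(t/t_*)^{1+a}$. All sums are over dyadic $t$.

The shells with $t>t_*$ contribute at most $\sum t^{-2a}\le C\rho$, by \eqref{triv}.

For $t_*^{9/10}\le t\le t_*$ we use \eqref{second}. The terms $\alpha^2\sigma^\gamma=\rho\,(t/t_*)^{(1+a)\gamma-2a}$ sum to at most $C\rho$, by the choice of $q$. The terms $t^{-2a-1/12}$ sum to at most $Ct_*^{-9a/5-3/40}\le C\rho$, because $a<3/8$.

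For $t<t_*^{9/10}$, \eqref{first} gives a total of at most $CZ\rho\,t_*^{-(1-3a)/20}\sqrt{\log n}\le CZ\rho$.

Since $n^{-1/2}\le\rho$, we conclude that $\sum_\xi|\widehat g(\xi)|^3\le CZ\rho$. It remains to take expectations.
\end{proof}

\begin{proof}[Proof of Proposition \ref{entropy}]
\emph{The circle.} Let $N=1$, $\Lambda=\{1\}$ and $\delta=\sqrt{2\mathcal I}$. By Pinsker's inequality, the density of each pair $(Y_i,Y_j)$, $i\ne j$, is within $\delta$ in $L^1$ of the product of its marginals. Put $b_i=|\E e_1(Y_i)|$ and $b=\max_ib_i$. Since $Y_k=-Y_i-Y_j$ for distinct $i,j,k$,
\[
b_k\le b_ib_j+\delta .
\]
In particular $b(1-b)\le\delta$. If $b\le1/2$, then $b\le2\delta$.

Otherwise $b\ge1-2\delta$, and the displayed inequality shows that all three $b_i$ are at least $1-3\delta$. So there are $\theta_i$ with $\E[1-\cos2\pi(Y_i-\theta_i)]\le3\delta$. By Markov's inequality, $Y_i$ lies in the arc of length $1/4$ centred at $\theta_i$ with probability at least $1-12\delta$.

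Take an independent copy $(Y_1',Y_2',Y_3')$ of the triple, and let $s_i$ be the sign of $\sin2\pi(Y_i-Y_i')$. Then $s_i=\pm1$ almost surely and $\E s_i=0$. The $L^1$ bound, applied to both copies, gives $|\E s_is_j|\le2\delta$ for $i\ne j$. With probability at least $1-72\delta$, all six points lie in their arcs. In that case the differences $Y_i-Y_i'$ have representatives in $[-1/4,1/4]$. The sum of these is an integer, hence zero, so the three signs are not all equal and $s_1s_2+s_1s_3+s_2s_3=-1$. This expression never exceeds $3$. Therefore
\[
-6\delta\le\E[s_1s_2+s_1s_3+s_2s_3]\le-1+288\delta ,
\]
and $b\le1\le294\delta$. In both cases $b_1^2\le C\mathcal I$.

\medskip\noindent\emph{The general case.}
By linear independence, $x\mapsto(\xi\cdot x)_{\xi\in\Lambda}$ is a surjective homomorphism $\TT^N\to\TT^\Lambda$. It preserves Haar measure, and hence boundedness of densities, and it does not increase mutual information. So we may assume that $\Lambda$ is the standard basis of $\mathbb Z^N$.

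Let $\mathsf K$ denote Kullback--Leibler divergence from Haar measure. The three pairs $(Y_i,Y_j)$ are images of one another under automorphisms, so
\begin{equation}\label{IK}
\mathcal I=3\mathsf K(Y_1,Y_2)-2\big(\mathsf K(Y_1)+\mathsf K(Y_2)+\mathsf K(Y_3)\big),
\end{equation}
with all terms finite. Write $Y_{il}$ for the $l$-th coordinate of $Y_i$. Let $\mathcal F_l$ be generated by the first $l-1$ coordinates of $Y_1$ and $Y_2$, which determine those of $Y_3$. The chain rule and the convexity of $\mathsf K$ give
\[
\mathsf K(Y_1,Y_2)=\sum_l\E\,\mathsf K(Y_{1l},Y_{2l}\mid\mathcal F_l),\qquad
\mathsf K(Y_i)\le\sum_l\E\,\mathsf K(Y_{il}\mid\mathcal F_l),
\]
where $\mathsf K(\cdot\mid\mathcal F_l)$ is the divergence of the conditional law. Insert these in \eqref{IK} and apply the circle case to each conditional law:
\[
\mathcal I\ge c\sum_l\E\,\big|\E[e_1(Y_{1l})\mid\mathcal F_l]\big|^2\ge c\sum_l|\E e_1(Y_{1l})|^2 .\qedhere
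\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{rudin}]
Here $c$ and $C$ are absolute. Fix $u>0$, let $A=\{\re\phi>u\sqrt{Dm}\}$, and suppose that $\beta=\mu(A)>0$. The function $h=\I_A*\I_A$ satisfies $0\le h\le\beta$ and $\int h=\beta^2$. Define $\kappa\in(0,1]$ by
\[
\kappa\beta^3=\int h^2=\sum_\xi|\widehat{\I_A}(\xi)|^4 .
\]
Let $(Y_1,Y_2)$ have density $\I_A(x)\I_A(y)h(x+y)/(\kappa\beta^3)$, and let $Y_3=-Y_1-Y_2$. This density is at most $1/(\kappa\beta^2)$, and $Y_1,Y_2$ take values in $A$. Hence
\[
\mathsf K(Y_1,Y_2)\le\log\frac1{\kappa\beta^2},\qquad\mathsf K(Y_1)=\mathsf K(Y_2)\ge\log\frac1\beta .
\]
The sum $Y_1+Y_2$ has density $h^2/(\kappa\beta^3)$, so $\E[1/h(Y_1+Y_2)]=1/(\kappa\beta)$. By Jensen's inequality,
\[
\mathsf K(Y_3)=2\,\E\log h(Y_1+Y_2)-\log(\kappa\beta^3)\ge\log(\kappa/\beta).
\]
In \eqref{IK} the terms in $\beta$ cancel, and $\mathcal I\le5\log(1/\kappa)$. Apply Proposition \ref{entropy} to each of the $D$ independent sets. Since $Y_1\in A$,
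\[
u\sqrt{Dm}\le\E\re\phi(Y_1)\le\sum_{\xi\in\Gamma}|\E e_\xi(Y_1)|\le\sqrt{CmD\log(1/\kappa)} .
\]
Thus $\kappa\le e^{-cu^2}$. On the other hand, H\"older's inequality gives
\[
\beta u\sqrt{Dm}\le\Big|\int_A\phi\Big|\le\sum_{\xi\in\Gamma}|\widehat{\I_A}(\xi)|\le m^{3/4}(\kappa\beta^3)^{1/4}.
\]
Hence $\beta\le mD^{-2}u^{-4}e^{-cu^2}$. The same bound holds for $-\phi$ and $\pm\mathrm i\phi$, so
\[
\mu\big(|\phi|>2u\sqrt{Dm}\big)\le4mD^{-2}u^{-4}e^{-cu^2},\qquad u>0 .
\]
Multiply by $qu^{q-1}$ and integrate over $(0,\infty)$. The integral converges because $q>4$, and we obtain $\|\phi\|_q^q\le C_q^q\,(Dm)^{q/2}\,mD^{-2}$.
\end{proof}

\end{document}
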